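# The Limits of Trek Separation in Models with Non-Linear Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spirtes (2013) showed that trek separation bounds the rank of a covariance sub-matrix when a model is linear and acyclic below the choke sets. I determine how far this can be extended when the latent variables are linear Gaussian and each indicator has the form $aL+bg(L)+\varepsilon$, for a fixed real analytic $g$ of at most exponential growth. If $g$ is not a polynomial, trek separation in an enlarged graph gives exactly the entailed rank constraints between disjoint sets of indicators. If $g$ is a polynomial of degree at least two, no minimum cut defined from the $n$-vertex path diagram by counting formulas with $o(n)$ variables does so. If its coefficients are also rational, calculating the constraints of acyclic diagrams is equivalent to symbolic determinant identity testing. In models with products of up to three variables and mean-zero Gaussian errors, deciding whether one tetrad difference is entailed to vanish is coNP-hard.

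## 1 INTRODUCTION

A researcher who cannot observe the variables of interest can still learn about their causal structure from the covariances of their indicators. Constraint-based searches such as BuildPureClusters (Silva et al. 2006) test the ranks of covariance sub-matrices and look for graphs that explain the results. They need a rule that says which rank constraints a graph entails.

For linear models the rule is trek separation (Sullivant et al. 2010, Draisma et al. 2013). Spirtes (2013) proved that it still bounds the rank when only the part of the model below the choke sets is linear and acyclic. Wang (2023) studied tensor constraints under a related linearity condition. Li et al. (2026) allow non-linear measurement, but replace covariances by second derivatives of the log-density.

For covariances, two questions remain:

- Which constraints are entailed when the equations below the choke sets have a given non-linear form?
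- Can those constraints be read from a graph, perhaps one larger than the path diagram?

Such constraints do exist. Spirtes's second simulation uses measurement equations of the form $X=aL+bL^3+\varepsilon$. The tetrads among indicators of $L$ no longer vanish, but the sextads do, because $L^3$ acts as a second factor. This view of powers goes back to non-linear factor analysis (McDonald 1962). It suggests adding vertices for the non-linear terms and applying trek separation to the resulting graph.

In this paper I settle when that plan works, for indicators $aL+bg(L)+\varepsilon$ of linear Gaussian latents, with $g$ analytic and of at most exponential growth. It works for every non-polynomial $g$, with the same enlarged graph. For every non-linear polynomial $g$ it fails, even if the new vertices are indexed by tuples of $o(n)$ old ones and joined by any rule expressible with $o(n)$ variables and counting. This lower bound needs no complexity assumption.

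The lower bound uses the parity construction of Cai et al. (1992) and the game of Hella (1996). The step specific to these models is an encoding of any symbolic matrix in the covariances of polynomial indicators. It passes through sub-matrices of Kronecker products, whose generic ranks were studied for dense factors by Brakensiek et al. (2024). A similar division between polynomials and other functions occurs in approximation by neural networks (Leshno et al. 1993).

Section 2 defines the models. Section 3 states the positive result and section 4 the lower bounds. Section 5 lists open questions. Proofs are in the Appendix.

## 2 STRUCTURAL EQUATION MODELS

Sets of variables are in boldface, and $\#\mathbf A$ is the size of $\mathbf A$. A *trek* from $X$ to $Y$ is a pair of directed paths with a common source, the left one ending at $X$ and the right one at $Y$. Either path may be a single vertex. The pair $(\mathbf{C_A};\mathbf{C_B})$ *t-separates* $\mathbf A$ from $\mathbf B$ if each trek from $\mathbf A$ to $\mathbf B$ meets $\mathbf{C_A}$ on the left or $\mathbf{C_B}$ on the right. These sets are called *choke sets*.

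Let $t(G,\mathbf A,\mathbf B)$ be the least value of $\#\mathbf{C_A}+\#\mathbf{C_B}$ over such pairs. A *disjoint system* is a set of treks with pairwise disjoint left paths and pairwise disjoint right paths. By Menger's theorem, $t(G,\mathbf A,\mathbf B)$ is the largest size of a disjoint system from $\mathbf A$ to $\mathbf B$.

**Theorem 1 (Trek Separation Theorem):** For any directed graph $G$, the maximum rank of $\operatorname{cov}(\mathbf A,\mathbf B)$ over linear structural equation models (SEMs) with path diagram $G$ and independent errors is $t(G,\mathbf A,\mathbf B)$. (Sullivant et al. 2010; for cyclic graphs, Draisma et al. 2013, Corollary 3.12.)

A *measurement diagram* is a directed graph of latents and indicators in which each indicator has one parent, a latent, and no children. Fix a real analytic $g:\mathbb R\to\mathbb R$ with $|g(x)|\le Ce^{C|x|}$ for some $C$. A *$g$-model* has equations

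$$L=\sum_{L'\in\mathbf{Parents}(L)}\lambda_{L,L'}L'+\varepsilon_L,\qquad X=a_XL+b_X\,g(L)+\varepsilon_X,$$

for each latent $L$ and each indicator $X$ of $L$. The errors are independent mean-zero Gaussians. The coefficients and the positive error variances are free parameters. Cycles among the latents are allowed if the equations have a unique solution.

Throughout, $\mathbf A$ and $\mathbf B$ are disjoint sets of indicators, and all other indicators are deleted. The *entailed rank* $\rho_g(G,\mathbf A,\mathbf B)$ is the maximum rank of $\operatorname{cov}(\mathbf A,\mathbf B)$ over $g$-models with diagram $G$. If $g$ is affine, then $\rho_g=t$.

## 3 TREK SEPARATION FOR NON-POLYNOMIAL INDICATORS

Form $G^*$ from $G$ in two steps:

1. For each latent $L$, add a vertex $L^\circ$ with an edge to each indicator of $L$.
2. For each ordered pair of distinct latents $L_1,L_2$ joined by a trek in $G$, add a new common parent of $L_1^\circ$ and $L_2^\circ$.

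**Theorem 2:** If $g$ is not a polynomial, then for every measurement diagram, cyclic or acyclic,
$$\rho_g(G,\mathbf A,\mathbf B)=t(G^*,\mathbf A,\mathbf B).$$

Thus logistic, exponential and sinusoidal terms all entail the same rank constraints.

As an application, let $G$ be acyclic, and let $L_1,L_2$ be distinct latents outside a set $\mathbf Q$ of latents. Put two indicators of each member of $\{L_1\}\cup\mathbf Q$ in $\mathbf A$, and two further indicators of each member of $\{L_2\}\cup\mathbf Q$ in $\mathbf B$. A disjoint system covering these indicators must have half of its treks in $G$. That half exists exactly when the partial correlation of $L_1,L_2$ given $\mathbf Q$ is not entailed to vanish, and it then supplies the pairing needed for the other half. So $\det\operatorname{cov}(\mathbf A,\mathbf B)=0$ is entailed exactly when $\mathbf Q$ d-separates $L_1$ from $L_2$. Using this constraint does not require knowing $g$.

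## 4 LOWER BOUNDS FOR POLYNOMIAL EQUATIONS

A *probe* on a set of latents consists of a new latent with those parents and one indicator of the new latent.

For example, take exogenous $Z_1,Z_2,Z'_1,Z'_2$. Let $V_1,V_2,V_3$ have parent sets $\{Z_1\},\{Z_2\},\{Z_1,Z_2\}$, and define $W_1,W_2,W_3$ likewise from $Z'_1,Z'_2$. Choose the indicators as follows:

- Each of $\mathbf A$ and $\mathbf B$ has two probes on each exogenous variable.
- $\mathbf A$ also has probes on $\{V_1,W_3\},\{V_2,W_3\},\{V_3,W_1\},\{V_3,W_2\}$.
- $\mathbf B$ also has probes on the four pairs $\{Z_i,Z'_j\}$.

The entailed rank of this $12\times12$ matrix is 4 for affine $g$ and 12 for non-polynomial $g$. For $g(x)=x^2$ it is 11, by Lemma 2 below. The reason is that, ignoring errors, $V_3W_3$ is a combination of $V_1W_3$ and $V_2W_3$, and also of $V_3W_1$ and $V_3W_2$.

Relations of this kind can simulate any symbolic determinant. *Edmonds' problem* asks whether a square matrix of integer linear forms has identically zero determinant.

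**Theorem 3:** Fix a polynomial $g$ of degree at least two with rational coefficients. Deciding whether $\rho_g(G,\mathbf A,\mathbf B)\le r$, for acyclic $G$, is polynomial-time equivalent to Edmonds' problem.

The problem therefore has a randomized polynomial-time algorithm, while a deterministic one would imply circuit lower bounds (Kabanets & Impagliazzo 2004).

An unconditional lower bound requires a definition of a separation criterion. A *$k$-formula* is a first-order formula about equality, edges, and membership in $\mathbf A$ and $\mathbf B$. It may use counting quantifiers ("there are at least $j$ vertices such that") and may have any length, but it has only $k$ variable names, which can be reused. The *$k$-type* of a tuple of at most $k$ vertices is the set of $k$-formulas it satisfies. Two triples $(G,\mathbf A,\mathbf B)$ are *$k$-equivalent* if they satisfy the same $k$-formulas without free variables.

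A *cut criterion of width $k$* builds a network from each $n$-vertex diagram as follows:

1. It specifies finitely many labels, each with an arity of at most $k/2$. These include a source and a sink of arity zero.
2. A node is a label together with a tuple of vertices of that arity.
3. The capacity from one node to another is an arbitrary non-negative function of their labels and the $k$-type of their concatenated tuples.

The *value* of the criterion is the capacity of a minimum cut. The labels and the capacity function may depend on $n$.

Trek separation in $G$ and in $G^*$ are cut criteria of width 4. This follows from the usual flow network for treks, because for each $n$ three variables suffice to say that two vertices have a common ancestor. Adding a vertex for every monomial of bounded degree in the latents, with edges defined by parenthood or ancestry, also gives bounded width.

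**Theorem 4:** For each polynomial $g$ of degree at least two there is a $\gamma>0$ with the following property. For all large $n$, there are two $\lfloor\gamma n\rfloor$-equivalent acyclic measurement diagrams on $n$ vertices, with $\#\mathbf A=\#\mathbf B$, exactly one of which entails $\det\operatorname{cov}(\mathbf A,\mathbf B)=0$. Every cut criterion of width at most $\gamma n$ has the same value on both.

The linear order is optimal, since formulas with $n+1$ variables describe a diagram up to isomorphism. The examples have only three layers of latents. Theorems 3 and 4 also hold for *arbitrary errors*, meaning independent non-constant errors with finite moments of all orders.

Theorems 1, 2 and 4 together give the classification.

**Corollary:** Let $g$ be real analytic and of at most exponential growth. The entailed rank of $g$-models is the value of a cut criterion of bounded width if and only if $g$ is affine or is not a polynomial.

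In the quadratic case, even an unrestricted choice of linear model may fail to reproduce the constraints.

**Theorem 5:** For $g(x)=x^2$, there is an acyclic measurement diagram $G$ for which no directed graph $G'$, of any size, has $t(G',\mathbf A',\mathbf B)=\rho_g(G,\mathbf A',\mathbf B)$ for all $\mathbf A'\subseteq\mathbf A$.

The determinants in Theorems 3 and 4 grow with the diagram. With products of different variables, even a tetrad is hard. An *interaction model* is an acyclic SEM with additive, independent, mean-zero Gaussian errors. Each equation has a linear term for every parent and a specified list of products of two or three parents. Every term has its own free coefficient, so the family contains the linear models, as Spirtes's faithfulness argument requires.

**Theorem 6:** Deciding whether an interaction model entails a given vanishing tetrad difference is coNP-hard. This holds even when a single vertex $C$ t-separates the two pairs and the only non-linear term below $C$ is one product $CZ$.

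If that product is removed, Spirtes's theorem says that the tetrad difference always vanishes.

## 5 OPEN QUESTIONS

Theorem 2 assumes linear Gaussian latents and one non-linear function common to all indicators. I do not know the classification when an indicator may combine several non-linear functions. Theorem 6 relies on the symmetry of the errors, and it is open whether tetrads remain hard for arbitrary errors. It would also be useful to have graphical rules for small constraints on polynomial indicators, such as sextads, which Theorem 4 does not exclude.

## 6 APPENDIX

### 6.1 Non-polynomial indicators

Let $H_d$ be the orthonormal Hermite polynomials. For jointly Gaussian standard variables $Y,Y'$ with correlation $r$, the expectation $E[H_d(Y)H_e(Y')]$ is $r^d$ if $d=e$ and zero otherwise. Write $g(\sigma x)=\sum_d h_d(\sigma)H_d(x)$.

Let the latents have correlation matrix $R$ and standard deviations $\sigma_u$. Rescaling latents preserves the diagram, so the $\sigma_u$ can be varied freely with $R$ fixed. Define

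$$N_{uv}=\sum_{d\ge2}h_d(\sigma_u)h_d(\sigma_v)R_{uv}^d .$$

This is $\operatorname{cov}(g(L_u),g(L_v))$ minus its $d=1$ term. It is analytic in the $\sigma$'s, because Gaussian densities are analytic in their parameters and $g$ has at most exponential growth.

**Lemma 1:** Suppose $g$ is not a polynomial and $R$ is positive definite with non-negative entries. Let $\pi:\mathbf S\to\mathbf S'$ be a bijection between sets of latents, which may overlap, with $R_{u,\pi(u)}>0$ for all $u$. Then $\det N_{\mathbf S,\mathbf S'}$ is not identically zero in the $\sigma$'s.

**Proof.** The function $g$ has infinitely many non-zero Taylor coefficients at 0, and distinct powers of $\sigma$ are linearly independent. Hence the functions $g(\sigma x)$ span an infinite-dimensional space. So do the sequences $w(\sigma)=(h_d(\sigma))_{d\ge2}$. Use induction on $\#\mathbf S$, the empty case being trivial.

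Case 1: $\mathbf S=\mathbf S'$. Give all the $\sigma_u$ a common value at which some $h_d$ with $d\ge2$ is non-zero. Entrywise powers of $R$ are positive definite by the Schur product theorem, so $N_{\mathbf S,\mathbf S}$ is positive definite.

Case 2: There is a $u\in\mathbf S\setminus\mathbf S'$. Row $u$ is zero outside $\mathbf U=\{v\in\mathbf S':R_{uv}>0\}$. For $v\in\mathbf U$, the form $\sum_{d\ge2} R_{uv}^dw_dw'_d$ is an inner product on the span of the $w(\sigma)$. Hence, as $\sigma_v$ varies, the functions $\sigma_u\mapsto N_{uv}$ span an infinite-dimensional space. The $\sigma_v$ can therefore be chosen one at a time so that these $\#\mathbf U$ functions are linearly independent.

Independence is witnessed by the determinant of their values at $\#\mathbf U$ fixed points. That determinant is a non-zero analytic function of the $\sigma$'s other than $\sigma_u$. By induction, so is the cofactor of the entry $(u,\pi(u))$. Choose those $\sigma$'s so that both are non-zero.

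No cofactor of row $u$ involves $\sigma_u$. Expansion along that row therefore gives a non-trivial combination of linearly independent functions of $\sigma_u$. Q.E.D.

**Proof of Theorem 2.** It suffices to show, when $\#\mathbf A=\#\mathbf B$, that the determinant can be non-zero exactly when a disjoint system in $G^*$ covers $\mathbf A$ and $\mathbf B$.

Let $R[\mathbf A,\mathbf B]$ and $N[\mathbf A,\mathbf B]$ be the matrices whose entries are those of $R$ and $N$ at the parents of the indicators. Then

$$\operatorname{cov}(\mathbf A,\mathbf B)=D_1R[\mathbf A,\mathbf B]D_1'+D_2N[\mathbf A,\mathbf B]D_2'.$$

The $D$'s are diagonal. An indicator $X$ of $L_u$ contributes $a_X\sigma_u+b_Xh_1(\sigma_u)$ in the first term and $b_X$ in the second, so all the diagonal entries can be chosen independently.

By Laplace expansion, the determinant is a sum over partitions $\mathbf A=\mathbf A_1\cup\mathbf A_2$ and $\mathbf B=\mathbf B_1\cup\mathbf B_2$ with $\#\mathbf A_1=\#\mathbf B_1$. Each summand is

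$$\pm\det R[\mathbf A_1,\mathbf B_1]\,\det N[\mathbf A_2,\mathbf B_2]\qquad(1)$$

times a monomial in the diagonal entries. Different partitions have different monomials. So the determinant can be non-zero exactly when some product (1) can.

Suppose (1) is non-zero. By Theorem 1, a disjoint system in $G$ joins $\mathbf A_1$ to $\mathbf B_1$. The members of $\mathbf A_2$ have distinct parents, since otherwise two rows coincide, and likewise for $\mathbf B_2$. A non-zero term of the second determinant matches these parents in pairs joined by treks. This gives a disjoint system from $\mathbf A_2$ to $\mathbf B_2$ through the new vertices of $G^*$.

Conversely, each trek from $\mathbf A$ to $\mathbf B$ in $G^*$ uses, apart from its ends, only old vertices or only new ones. A covering system therefore splits in the same way. Choose small positive latent coefficients, and error variances, at which the first determinant in (1) is non-zero. This is possible because a non-zero rational function cannot vanish on an open set. Each latent covariance is then a convergent sum of positive terms, so $R_{uv}>0$ for pairs joined by a trek and $R_{uv}=0$ otherwise. By Lemma 1, rescaling makes the second determinant non-zero without changing $R$. Q.E.D.

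### 6.2 Encoding symbolic matrices

From now until section 6.4, $g$ is a polynomial of degree $D\ge2$. Errors are either mean-zero Gaussian or arbitrary.

Let $\mathcal D$ be the set of $d\ge1$ such that $Ef^{(d)}(Y)\ne0$ for some $f(x)=ax+bg(x)$ and some $Y$ with an allowed error distribution. Then $D\in\mathcal D$. For arbitrary errors $\mathcal D=\{1,\dots,D\}$, as Gaussians with suitable means show. For Gaussian $Y$, these expectations are polynomials in $a$, $b$, the mean and the variance. So in either case one function $f_*$ and one allowed Gaussian distribution $\theta$ make them non-zero for all $d\in\mathcal D$ at once. Put

$$\Pi=\{(p,q):p,q\ge1,\ p+q\in\mathcal D\},\qquad c=\#\Pi\ge1,\qquad\delta=\#\mathcal D .$$

Let $P$ and $Q$ be matrices in which each entry is zero or a separate variable. Let $K$ be a sub-matrix of their Kronecker product, with entries $K_{(u,v),(h,\ell)}=P_{uh}Q_{v\ell}$. Call its column indices *cells*. The rank of a matrix of variables means its maximum over real values. Build a diagram as follows:

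- There is an exogenous *factor* $Z_h$ for each column of $P$, and $Z'_\ell$ for each column of $Q$. Let $\nu$ be the number of factors.
- Each row $u$ of $P$ has a latent $V_u$ with parents $\{Z_h:P_{uh}\ne0\}$. Each row $v$ of $Q$ has a latent $W_v$ with parents $\{Z'_\ell:Q_{v\ell}\ne0\}$.
- $\mathbf A$ has $c$ probes on $\{V_u,W_v\}$ for each row $(u,v)$ of $K$.
- $\mathbf B$ has $c$ probes on $\{Z_h,Z'_\ell\}$ for each cell $(h,\ell)$.
- Each of $\mathbf A$ and $\mathbf B$ also has $\delta$ probes on each single factor.

**Lemma 2:** The entailed rank of this diagram is $\delta\nu+c\operatorname{rank}K$.

**Proof.** I use Appell polynomials (see Avram & Taqqu 1987). Let $Y^{[d]}$ be the coefficient of $t^d$ in the formal series $e^{tY}/Ee^{tY}$. Comparing coefficients gives $Y^{[0]}=1$, $EY^{[d]}=0$ for $d\ge1$, and $(\alpha Y)^{[d]}=\alpha^dY^{[d]}$. For independent $Y,Y'$ and any polynomial $f$, it also gives

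$$(Y+Y')^{[d]}=\sum_{p+q=d}Y^{[p]}Y'^{[q]},\qquad f(Y)=\sum_d E[f^{(d)}(Y)]\,Y^{[d]}.$$

Given the factors, $\mathbf A$ and $\mathbf B$ are independent. So $\operatorname{cov}(\mathbf A,\mathbf B)$ is unchanged when each indicator is replaced by its centered conditional expectation given the factors. For a probe with latent $L=\alpha V_u+\beta W_v+\varepsilon_L$ and measurement function $f$, this is

$$\sum_{d\in\mathcal D}m_d\sum_{p+q=d}\alpha^p\beta^q\Big(\sum_hP_{uh}Z_h\Big)^{[p]}\Big(\sum_\ell Q_{v\ell}Z'_\ell\Big)^{[q]},\qquad m_d=Ef^{(d)}(L),$$

where $P$ and $Q$ now hold the edge coefficients. The other probes have analogous expansions.

Expand these expressions into products $\prod_Z Z^{[n_Z]}$ over the factors. Two products involving different sets of factors are orthogonal. The products for $\mathbf B$ involve a single factor or the two factors of a cell, so all other products can be dropped from $\mathbf A$.

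Let $\mathcal H$ be the span of the $Z^{[d]}$, for all factors $Z$ and all $d\in\mathcal D$. Modulo $\mathcal H$, what remains of the probe above is

$$\sum_{(p,q)\in\Pi}m_{p+q}\alpha^p\beta^q\,U^{pq}_{uv},\qquad U^{pq}_{uv}=\sum_{\text{cells }(h,\ell)}P_{uh}^pQ_{v\ell}^q\,Z_h^{[p]}Z_\ell'^{[q]}.$$

For fixed $(p,q)$, the coefficient matrix of the $U^{pq}_{uv}$ is an evaluation of $K$. These variables therefore span at most $\operatorname{rank}K$ dimensions. This proves the upper bound.

For the lower bound, note that replacing variables by positive powers of themselves keeps a non-zero minor non-zero. Choose $P,Q$ so that all $c$ evaluations have rank equal to $\operatorname{rank}K$. Make all errors outside the probes standard Gaussian, so that distinct products are linearly independent.

Give every probe the function $f_*$. Take its incoming coefficients small, and choose the error of its latent so that the latent has distribution $\theta$. The $m_d$ are then fixed and non-zero.

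Distinct monomials are linearly independent on any open set. So the $c$ probes on each pair can be chosen to make the matrix of values $\alpha^p\beta^q$ invertible, and similarly for the $\delta$ probes on each factor. Then $\mathbf B$ spans $\mathcal H$ and all the $Z_h^{[p]}Z_\ell'^{[q]}$ with $(h,\ell)$ a cell and $(p,q)\in\Pi$. What remains of $\mathbf A$ spans $\mathcal H$ and all the $U^{pq}_{uv}$. This is a subspace of the span of $\mathbf B$, of dimension $\delta\nu+c\operatorname{rank}K$. Covariance is an inner product on these spaces, so that dimension is the rank. Q.E.D.

A *term matrix* $M$ has disjoint sets $I,J,T,\mathcal X$ of rows, columns, terms and variables. Each term $\tau$ has a row $i(\tau)$, a column $j(\tau)$ and a variable $x(\tau)$. An entry of $M$ is the sum of the variables of the terms in that position. A variable may occur in many terms.

Given $M$, define $P$, $Q$ and $K$ as follows:

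- $P$ has columns $\{0\}\cup I\cup T$. For each $h\in I\cup T$ it has a row $e_h$ supported on $\{h\}$ and a row $d_h$ supported on $\{0,h\}$.
- $Q$ has columns $J\cup T\cup\mathcal X$. For each $\ell\in J\cup T$ it has a row $e_\ell$ supported on $\{\ell\}$. It also has a row $s$ supported on $J\cup\mathcal X$ and a row $s'$ supported on $\mathcal X\cup T$.
- The cells are $(0,\ell)$ for $\ell\in J\cup T$, and four cells for each term $\tau$. These are $(\tau,x(\tau))$ and the three *links* $(\tau,j(\tau))$, $(\tau,\tau)$, $(i(\tau),\tau)$.
- The rows of $K$ are $(d_h,e_\ell)$ for each link $(h,\ell)$, both $(e_\tau,s)$ and $(e_\tau,s')$ for each term $\tau$, and $(e_i,s')$ for each $i\in I$.

**Lemma 3:** $\operatorname{rank}K=5\#T+\operatorname{rank}M$. This remains true if some rows $i$ of $M$ and the corresponding rows $(e_i,s')$ of $K$ are deleted.

**Proof.** It suffices to consider non-zero values of the variables. Scaling rows or columns of $P$ or $Q$ only scales rows or columns of $K$. The bipartite graph of the support of $P$ is a tree. That of $Q$ is a forest once the entries $Q_{s'x}$, $x\in\mathcal X$, are omitted. So scaling makes every non-zero entry 1, except for arbitrary values $\xi_x=Q_{s'x}$.

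Now solve $Ky=0$:

- The rows $(d_h,e_\ell)$ give $y(h,\ell)=-y(0,\ell)$ for each link.
- Row $(e_\tau,s)$ then gives $y(\tau,x(\tau))=y(0,j(\tau))$.
- Row $(e_\tau,s')$ then gives $y(0,\tau)=\xi_{x(\tau)}\,y(0,j(\tau))$.

These equations leave the $y(0,j)$, $j\in J$, free and determine all other coordinates. Row $(e_i,s')$ now says that $\sum_jM_{ij}(\xi)\,y(0,j)=0$. Thus $K$ and $M(\xi)$ have kernels of equal dimension, and $K$ has $5\#T$ more columns. Q.E.D.

Call the resulting diagram $G(M)$. Its number of vertices is linear in the number of elements of $M$. If $M$ is square, then $\#\mathbf A=\#\mathbf B$, and Lemmas 2 and 3 give

$$\#\mathbf B-\rho_g(G(M),\mathbf A,\mathbf B)=c\,(\#J-\operatorname{rank}M).\qquad(2)$$

A *program* is an acyclic directed graph with a start node that has no incoming edges and a different end node that has no outgoing edges. Each edge is labeled by a variable or by $-1$. The *value* of the program is the sum, over paths from start to end, of the products of the labels.

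The term matrix of a program has a row for each node except the end, and a column for each node except the start. Each edge $u\to v$ gives a term in position $(u,v)$. Its variable is the label of the edge, or a new variable $x_0$ if the label is $-1$. Each node other than the start and end also gives a diagonal term with variable $x_0$. This is a form of the construction of Valiant (1979).

**Lemma 4:** The term matrix has identically zero determinant exactly when the program has value zero.

**Proof.** The determinant is homogeneous, so it suffices to set $x_0=-1$. Let $\Lambda$ be the weighted adjacency matrix. The term matrix becomes $\Lambda-\mathrm{Id}$ with the end row and start column deleted. Since $\det(\mathrm{Id}-\Lambda)=1$, Cramer's rule shows that its determinant is, up to sign, the start–end entry of $(\mathrm{Id}-\Lambda)^{-1}$. That entry is the value. Q.E.D.

**Proof of Theorem 3.** Programs are added by parallel composition and multiplied by series composition. Integers have short programs by repeated doubling. Determinants have programs constructible in polynomial time (Mahajan & Vinay 1997). So Lemma 4 and (2) reduce Edmonds' problem to the entailment of a rank constraint.

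For the converse, scale $g$ to have integer coefficients. Each entry of $\operatorname{cov}(\mathbf A,\mathbf B)$ is a fixed integer polynomial in the coefficients of two indicators and the joint cumulants, up to order $2D$, of their parents $L,L'$. These cumulants are

$$\sum_u\kappa_{p+q}(\varepsilon_u)\,\phi_{uL}^p\,\phi_{uL'}^q,$$

where $\phi_{uL}$ is the sum of the coefficient products along directed paths from $u$ to $L$. The error cumulants can be treated as variables. In the Gaussian case only $\kappa_2$ occurs, and for arbitrary errors the vectors $(\kappa_1,\dots,\kappa_{2D})$ fill a set with non-empty interior. Hence each entry has a program of polynomial size.

The entailed rank is at most $r$ exactly when $\det(Y\operatorname{cov}(\mathbf A,\mathbf B)Y')$ is identically zero, where $Y$ and $Y'$ are matrices of new variables with $r+1$ rows and $r+1$ columns respectively. This determinant has a program of polynomial size, and Lemma 4 turns it into an instance of Edmonds' problem. Q.E.D.

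**Proof of Theorem 5.** Here $c=1$. Let $M$ be a single variable times the matrix with rows $100,010,001,110,011,111$. These rows represent the cycle matroid of the complete graph on four vertices.

In $G(M)$, let $\mathbf A_0$ be $\mathbf A$ without the six probes for the rows $(e_i,s')$. By Lemmas 2 and 3, adding any subset of these probes to $\mathbf A_0$ raises the entailed rank by the rank of the corresponding rows of $M$.

On the other hand, $\mathbf A'\mapsto t(G',\mathbf A',\mathbf B)$ counts disjoint paths in a reversed copy of $G'$ joined to a forward copy. It is therefore the rank function of a gammoid. If $G'$ existed, contracting $\mathbf A_0$ in that gammoid would give the cycle matroid above. But contractions of gammoids are gammoids, and that cycle matroid is not one (Oxley 2011). Q.E.D.

### 6.3 Cut criteria

The *bijective $k$-pebble game* is played on two finite structures of equal size. In each round, Spoiler picks up one of $k$ pairs of pebbles. Duplicator chooses a bijection between the structures, and Spoiler puts the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism. Two tuples have the same $k$-type exactly when Duplicator wins starting with pebbles on them (Hella 1996).

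The next lemma is a standard averaging argument. Anderson et al. (2013) prove the related fact that maximum flow is definable in fixed-point logic with counting.

**Lemma 5:** A cut criterion of width $k$ has the same value on $k$-equivalent diagrams.

**Proof.** Let the type of a node or arc consist of its labels and the $k$-type of its tuple. The type of an arc determines its capacity and the types of its ends.

Take two nodes of the same type, in either network. Playing Duplicator's strategy with the unused pebbles gives type-preserving bijections between their outgoing arcs and between their incoming arcs. Playing from the empty position shows that the networks have equally many nodes of each type.

Average a maximum flow in the first network over the arcs of each type. This preserves its value and respects the capacities. Nodes of one type now have equal net flows with an unchanged sum, so flow is still conserved. Assigning the same amounts by type gives a flow of equal value in the second network. The lemma follows by symmetry and the max-flow min-cut theorem. Q.E.D.

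**Proof of Theorem 4.** There is an $\eta>0$ such that, for all large even $m$, some connected 3-regular graph $\Gamma$ on $m$ vertices has at least $\eta\,\#S$ edges leaving each vertex set $S$ with $\#S\le m/2$ (Bollobás 1988). Let $k=\lfloor\eta m/7\rfloor$. Deleting at most $3k$ edges leaves a *large component*, with more than $m/2$ vertices. Otherwise, summing over the components would show that at least $\eta m/2$ edges had been deleted.

*Step 1: Two programs.* Give each edge $e$ of $\Gamma$ variables $x_{e,0},x_{e,1}$, and put $y_e=x_{e,0}-x_{e,1}$. Let $E(v)$ be the three edges at $v$, in a fixed order. Bits are added modulo 2. Given a bit $\chi(v)$ for each vertex, build the following programs, each from internally disjoint paths:

- For a vertex $v$, take a path for each $a\in\{0,1\}^{E(v)}$. Its labels are the three variables $x_{e,a_e}$, followed by $-1$ if $\chi(v)+\sum_e a_e$ is odd. The value is $(-1)^{\chi(v)}\prod_{e\in E(v)}y_e$.
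- For an edge $e$, take a path for each pair of bits $(a,a')$. Its labels are $x_{e,a},x_{e,a'}$, followed by $-1$ if $a+a'$ is odd. The value is $y_e^2$.

Put the vertex programs in series. Put the edge programs and one edge labeled $-1$ in a second series. Join the two series in parallel. The result has size $O(m)$ and value

$$\big((-1)^{\sum_v\chi(v)}-1\big)\prod_ey_e^2 .$$

Let $M$ be its term matrix for $\chi=0$. Let $M'$ be the one for an assignment $\chi'$ that is 1 at exactly one vertex. By Lemma 4 and (2), $G(M)$ entails a zero determinant and $G(M')$ does not.

*Step 2: The game on the term matrices.* Regard a term matrix as a structure on $I\cup J\cup T\cup\mathcal X$, with these four sorts and the relations given by $i,j,x$. Divide its elements into blocks:

- The block of a vertex or edge of $\Gamma$ contains the rows, columns and terms arising from the inner nodes and the edges of its program. The block of an edge $e$ also contains $x_{e,0}$ and $x_{e,1}$.
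- One further block contains everything else.

For $z\in\{0,1\}^{E(\Gamma)}$, call a vertex $v$ *bad* if $\chi'(v)+\sum_{e\in E(v)}z_e$ is odd. Define a block-preserving bijection $\psi_z:M\to M'$:

- On the further block it is the identity.
- On the block of $e$, it sends $x_{e,a}$ to $x_{e,a+z_e}$ and path $(a,a')$ to path $(a+z_e,a'+z_e)$.
- On the block of a vertex $v$ that is not bad, it sends path $a$ to path $a+z|_{E(v)}$. These paths have equal lengths and corresponding labels.
- On the block of a bad vertex it is any bijection. One exists because both programs have four short and four long paths.

Outside the blocks of bad vertices, $\psi_z$ is an isomorphism.

Say that a pebble in the block of $e$ *freezes* $e$, and one in the block of $v$ freezes $E(v)$. Duplicator maintains a $z$ with two properties. First, all pebble pairs agree with $\psi_z$. Second, exactly one vertex is bad, and it lies in the large component left by deleting the frozen edges. Initially $z=0$ works. A vertex with a pebbled block is isolated by this deletion, so it is not bad. The pebbles therefore define a partial isomorphism.

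Suppose Spoiler lifts a pair, leaving a set $F$ of frozen edges. The bad vertex is in the large component of $\Gamma-F$. For each block $U$, let $F_U$ consist of $F$ and the edges that a pebble in $U$ would freeze. The large component of $\Gamma-F_U$ lies inside that of $\Gamma-F$. So there is a path in $\Gamma-F$ from the bad vertex to the large component of $\Gamma-F_U$. Flip $z$ along this path to obtain $z_U$. This moves the bad vertex to the end of the path and leaves $z$ unchanged on $F$.

Duplicator plays the bijection that equals $\psi_{z_U}$ on each block $U$. If Spoiler chooses an element of $U$, both properties hold for $z_U$. Hence Duplicator wins.

*Step 3: The game on the diagrams.* The vertices $Z_0$, $W_s$, $W_{s'}$ and the probes on $Z_0$ occur in both diagrams. Every other vertex is specified by an element of the term matrix, its *owner*, and a *role* from a list that depends only on the owner's sort. For instance, $\tau$ owns the probes for its four cells and its five rows of $K$.

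Roles determine membership in $\mathbf A$ and $\mathbf B$. By construction, whether two vertices are joined by an edge depends only on their roles and on which of the relations $=,i,j,x$ hold between their owners. So Duplicator wins on $G(M),G(M')$ by applying Step 2 to owners, preserving roles, and fixing the vertices without owners.

These diagrams have $O(m)$ vertices. Taking $m$ proportional to $n$ and adding isolated latents gives exactly $n$ vertices. Lemma 5 completes the proof. Q.E.D.

### 6.4 A single tetrad

**Proof of Theorem 6.** Given an edge-colored graph and distinct vertices $v_0,v_1$, it is NP-complete to decide whether some path joins them without repeating a color (Chakraborty et al. 2011). Let the colors be $1,\dots,m$. Take exogenous $Y_0$, $U$, and $Z_v$ for each vertex $v$. Let

$$F_j=b_j+\sum_{\{u,v\}\text{ of color }j}a_{uv}Z_uZ_v,\qquad Y_j=F_jY_{j-1}+\cdots\quad(j=1,\dots,m),$$

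$$C=(b+aZ_{v_0})Y_m+\mu U+\cdots,\qquad X_4=(b'+a'Z_{v_1})C+\cdots.$$

Here $F_j$ is only an abbreviation. The dots stand for the error and for linear terms in the $Z$'s that occur in the equation. Let $X_1,X_2,X_3$ be linear indicators of $Y_0,U,C$. Then $(\varnothing;\{C\})$ t-separates $\{X_1,X_2\}$ from $\{X_3,X_4\}$, and the only non-linear term below $C$ is $a'CZ_{v_1}$.

Put $F=(b+aZ_{v_0})\prod_jF_j$. Given the $Z$'s, the model is linear, and $Y_0$ and $U$ are independent of the $Z$'s. So the covariance matrix of $\{Y_0,U\}$ with $\{C,X_4\}$ is

$$\begin{pmatrix}\operatorname{var}Y_0&0\\0&\mu\operatorname{var}U\end{pmatrix}\begin{pmatrix}E[F]&b'E[F]+a'E[FZ_{v_1}]\\1&b'\end{pmatrix}.$$

The tetrad difference is therefore entailed to vanish exactly when $E[FZ_{v_1}]$ is identically zero.

A term in the expansion of $FZ_{v_1}$ selects at most one edge of each color, and either $b$ or $aZ_{v_0}$. Different selections give different monomials in the free coefficients, so they cannot cancel. A term has non-zero expectation exactly when every $Z_v$ has an even exponent.

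By parity of the total degree, such a term selects $aZ_{v_0}$. Its edges then have odd degree at $v_0$ and $v_1$ only, so they contain a path from $v_0$ to $v_1$ with no repeated color. Conversely, any such path gives a term with non-zero expectation. The constraint is thus entailed exactly when there is no such path. Q.E.D.
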